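# Risk Bounds for Time Series Below the Gaussian Constant and the Limit of Their Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan (2025) bounds the risk of a forecasting rule on a $\tau$-mixing time series with a radius asymptotic to $\sigma\sqrt{2\log(1/\alpha)/n}$, where $\sigma^2$ is the long-run variance. We study how far the constant can be reduced, for a bounded Lipschitz loss with $\sigma>0$. A bound must have asymptotic level $1-\alpha$, uniformly over stationary processes with $\tau_\infty(r)\le C\rho^r$ and $\sigma$ bounded away from zero. Its constant is its asymptotic median excess over the risk, in units of $\sigma/\sqrt n$.

The Gaussian quantile $z_\alpha$ turns out not to be the limit. At the autoregression with Bernoulli innovations and coefficient $a\in(0,1/2]$, which is not strongly mixing, we construct for every $\alpha<1/2$ a valid bound whose constant is strictly below $z_\alpha$. For $a<\rho<1$, we prove by matching upper and lower bounds that the optimal constant at this process satisfies
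$$c_*^2=2\log\frac1\alpha-\Big(1+2\,\frac{\log\rho}{\log a}+o(1)\Big)\log\log\frac1\alpha\qquad(\alpha\to0).$$
The corresponding coefficient is $0$ for Yuan's bound and $1$ for $z_\alpha^2$. The lower bound holds at every autoregression with an $a$-Lipschitz regression function and i.i.d. integrable innovations. If such an autoregression is strongly mixing, then $c_*=z_\alpha$.

## 1 Introduction

A generalization bound is useful to the extent that it stays close to the risk it certifies. Yuan (2025) gives such a bound for a forecasting rule along a time series. Its radius is computed from a block sample variance and has the constant $\sqrt{2\log(1/\alpha)}$ of Bernstein's inequality. A distinctive feature of that work is its reach beyond strong mixing. Its leading example is the process $Z_k=(Z_{k-1}+\eta_k)/2$ of Andrews (1984), driven by fair coin tosses $\eta_k$.

The central limit theorem lowers the constant to the upper normal quantile $z_\alpha$, and efficiency theory suggests that no further reduction is possible. We show that this is false at Andrews' process, and we determine the optimal constant there to second order as $\alpha\to0$.

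The source of the gain is that the digits of $Z_0$ record the path before the sample began. These digits cannot simply be treated as data. The bound must remain valid for processes that obey the recursion throughout the sample while the deep digits of $Z_0$ are unrelated to the past. We show that stationarity limits how often this can happen, and that the mixing rate limits how well it can be timed.

### 1.1 Sharp and Gaussian-Efficient Bounds

For bounded observations with a constant conditional mean and variance, Waudby-Smith and Ramdas (2024) attain the Bernstein constant without knowing the variance. For bounded i.i.d. observations, the Gaussian constant is attained with finite-sample coverage by Romano and Wolf (2000), Austern and Mackey (2022) and Ming et al. (2026). Martinez-Taboada and Ramdas (2026) attain it while keeping validity under martingale dependence. In all of this later work the Gaussian constant is the target. For mixing data, Habib and Shihab (2026) obtain lower bounds of the correct order for a family of two-state chains, with unspecified constants.

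### 1.2 Efficiency of the Sample Mean Under Dependence

Penev (1991) and Greenwood and Wefelmeyer (1995) prove that empirical means are efficient for uniformly ergodic Markov chains with unknown transitions. They can be improved when the model is restricted, as in Kessler, Schick and Wefelmeyer (2001). The efficiency proofs perturb the transition law by an amount of order $n^{-1/2}$, and they need the initial observation to carry negligible information. At Andrews' process, any bias in the coin makes the law of $Z_0$ singular with respect to the original law. That argument therefore gives no lower bound there.

### 1.3 Our Contributions

Throughout, the loss is bounded and Lipschitz, and the long-run variance is positive. Validity and constants are those of Definitions 1 and 2.

- **C1 (The Gaussian constant can be beaten).** Consider the Bernoulli autoregression with coefficient $a\le1/2$. For every $\alpha<1/2$, Theorem 1 gives a bound whose limiting excess there has a smaller mean and a smaller variance than that of the Gaussian bound. It is valid for every geometric mixing rate.
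- **C2 (The optimal constant to second order).** For a rate $\rho\in(a,1)$, Theorem 2 identifies the coefficient $1+2\log\rho/\log a$ at this process as $\alpha\to0$. The lower bound covers all measurable procedures and all $a$-contractive autoregressions.
- **C3 (When the gain is absent).** At strongly mixing $a$-contractive autoregressions, the Gaussian constant is optimal for $\rho>a$ and $\alpha<1/2$ (Proposition 1). For bounds valid at all geometric rates, the best second-order coefficient at a contractive autoregression is the Gaussian one (Corollary 1).

## 2 Optimal Constants for Risk Bounds

### 2.1 Dependence Conditions and Validity

Fix $p\ge1$ and a Lipschitz loss $\ell:\mathbb R^{p+1}\to[0,1]$. Lipschitz constants refer to $\|\cdot\|_1$. For a strictly stationary, integrable, real process with law $Q$, write
$$\ell_k=\ell(Z_{k-p},\dots,Z_k),\qquad \mathcal R_Q=E_Q\ell_0,\qquad \sigma_Q^2=\sum_{k\in\mathbb Z}\mathrm{Cov}_Q(\ell_0,\ell_k).$$
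The sample is $Z_{1-p},\dots,Z_n$, and $\hat{\mathcal R}_n=n^{-1}\sum_{k=1}^n\ell_k$.

Let $\mathcal F_j=\sigma(Z_k:k\le j)$. The coefficient of Dedecker and Prieur (2005) is
$$\tau_\infty(r)=\sup_{k\ge1}\ \sup_{r\le j_1<\dots<j_k}\frac1k\,E\,W_1\big(\mathcal L(Z_{j_1},\dots,Z_{j_k}\mid\mathcal F_0),\ \mathcal L(Z_{j_1},\dots,Z_{j_k})\big),$$
where $W_1$ is the Wasserstein distance for $\|\cdot\|_1$. For $\rho\in(0,1)$, let $\mathcal P(\rho,C,s)$ consist of the laws with $\tau_\infty(r)\le C\rho^r$ for all $r\ge1$ and $\sigma_Q\ge s$.

**Definition 1.** A sequence $U=(U_n)$ of measurable functions of the sample is *$(\alpha,\rho)$-valid* if, for all $C,s>0$,
$$\limsup_{n\to\infty}\ \sup_{Q\in\mathcal P(\rho,C,s)}Q(U_n<\mathcal R_Q)\le\alpha .$$

**Definition 2.** The *constant* of $U$ at a law $P$ with $\sigma_P>0$ is
$$c(U,P)=\inf\Big\{c>0:\ \liminf_{n\to\infty}P\big(U_n\le\mathcal R_P+c\,\sigma_P/\sqrt n\big)\ge\tfrac12\Big\}.$$
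The *optimal constant* $c_*(P,\alpha,\rho)$ is the infimum of $c(U,P)$ over all $(\alpha,\rho)$-valid $U$.

Suppose that $U_n$ is $\hat{\mathcal R}_n$ plus a radius asymptotic to $c\,\sigma_P/\sqrt n$, and that $P$ lies in one of these classes. Then $c(U,P)=c$. Definition 2 thus extends the usual leading constant to bounds with an arbitrary centre and radius.

Write $\bar\Phi=1-\Phi$, $z_\alpha=\bar\Phi^{-1}(\alpha)$ and
$$t=\log(1/\alpha),\qquad L=\log t,\qquad\text{so that}\quad z_\alpha^2=2t-L+O(1).$$
Let $Y_j$ be the sums of the losses over the complete consecutive blocks of length $\lfloor n^{1/3}\rfloor$, and let $\hat\sigma_n^2=n^{-1}\sum_j(Y_j-\bar Y)^2$. By Lemma A.1, the *Gaussian bound*
$$U_n^{\mathrm G}(\alpha)=\hat{\mathcal R}_n+z_\alpha\hat\sigma_n/\sqrt n$$
is $(\alpha,\rho)$-valid for every $\rho$. For $\alpha<1/2$ its constant is $z_\alpha$.

An *$a$-contractive autoregression*, $0<a<1$, is the stationary solution of
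$$Z_k=g(Z_{k-1})+\varepsilon_k,$$
where $g$ is $a$-Lipschitz and the $\varepsilon_k$ are i.i.d. and integrable. It satisfies $\tau_\infty(r)=O(a^r)$ (Dedecker and Prieur, 2005, Section 7.2). For $\rho\in(a,1)$, put
$$\kappa=\frac{\log\rho}{\log a}\in(0,1).$$

**Example 1.** For $0<a\le1/2$, let $P_a$ be the stationary law of $Z_k=aZ_{k-1}+(1-a)\eta_k$, with $\eta_k$ i.i.d. uniform on $\{0,1\}$. This process is not strongly mixing (Andrews, 1984).

Our benchmark is a version of the classical efficiency theorem.

**Proposition 1.** *Let $P$ be a strongly mixing $a$-contractive autoregression with $\sigma_P>0$. Then $c_*(P,\alpha,\rho)=z_\alpha$ for all $\alpha\in(0,1/2)$ and $\rho\in(a,1)$.*

### 2.2 A Bound Below the Gaussian Constant

Fix $a\in(0,1/2]$ and write $\|x\|=\mathrm{dist}(x,\mathbb Z)$. Define a continuous map $T:\mathbb R\to\mathbb R$ by $T(z+1)=T(z)+2$ and
$$T(z)=\begin{cases}z/a,&0\le z\le a,\\ 1,&a\le z\le1-a,\\ 1+(z-1+a)/a,&1-a\le z\le1.\end{cases}$$
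Then $\|Tx-Ty\|\le\|x-y\|/a$. The residuals
$$r_k=\min\big\{1,\ \|TZ_k-Z_{k-1}\|+\mathrm{dist}(Z_k,[0,1])\big\},\qquad \bar r_n=\frac1n\sum_{k=1}^nr_k,$$
vanish under $P_a$. We *backcast* the unobserved loss $\ell_{-k}$ by $f_n(T^kZ_0)$, where
$$f_n(z)=\max_{x\in[0,1]^{p+1}}\Big\{\ell(x_0,\dots,x_p)-e^{\sqrt n}\sum_{u=0}^p\|x_{p-u}-T^uz\|\Big\}.$$
The maximum removes the discontinuity caused by identifying $0$ with $1$. We have $0\le f_n\le1$ and $|f_n(x)-f_n(y)|\le O(e^{\sqrt n})\|x-y\|$.

For a fixed integer $m$, let $l=\lfloor n/m\rfloor$ and $B_j=\{(j-1)l+1,\dots,jl\}$ for $j\in\mathbb Z$. The backcast block means are
$$\tilde{\mathcal R}_j=\frac1l\sum_{k\in B_j}f_n(T^{-k}Z_0),\qquad j\le0.$$
Both of our bounds have the form
$$U_n=\begin{cases}U_n',&\bar r_n=0,\\ 1,&0<\bar r_n\le n^{-1/4},\\ U_n^{\mathrm G}(\alpha),&\bar r_n>n^{-1/4}.\end{cases}\tag{1}$$
At a fixed law in $\mathcal P(\rho,C,s)$ with $Er_1>0$, such a bound equals the Gaussian bound with probability tending to one (Lemma A.2).

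**Theorem 1.** *Let $a\in(0,1/2]$, $\sigma_{P_a}>0$ and $\alpha\in(0,1/2)$. Define $U$ by (1) with*
$$U_n'=\frac{m\hat{\mathcal R}_n+\tilde{\mathcal R}_0}{m+1}+\frac{z\,\hat\sigma_n}{\sqrt{(m+1)l}},\qquad z=z_\alpha\Big(1+\frac1{4m}\Big).$$
*If $m$ is odd and larger than a number depending only on $\alpha$, the following hold.*

*(i) $U$ is $(\alpha,\rho)$-valid for every $\rho\in(0,1)$.*

*(ii) Under $P_a$, with $v=m/(m+1)$,*
$$\sqrt n\,(U_n-\mathcal R_{P_a})/\sigma_{P_a}\Rightarrow\mathcal N(z\sqrt v,\ v).$$
*In particular, $c(U,P_a)=z\sqrt v<z_\alpha$.*

The bound treats one backcast block as additional data, which gains an amount of order $1/m$. The proof shows that false backcasts cost only $o(1/m)$ in coverage.

### 2.3 The Optimal Constant

**Theorem 2.** *Let $0<a<\rho<1$. As $\alpha\to0$, the following hold.*

*(i) Every $a$-contractive autoregression $P$ with $\sigma_P>0$ satisfies*
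$$c_*(P,\alpha,\rho)^2\ge2t-(1+2\kappa+o(1))\log t .$$

*(ii) If $a\le1/2$ and $\sigma_{P_a}>0$, then*
$$c_*(P_a,\alpha,\rho)^2=2t-(1+2\kappa+o(1))\log t .$$

Equivalently, the optimal constant at $P_a$ is the Gaussian quantile of the error level $\alpha\,(\log(1/\alpha))^{\kappa+o(1)}$. The ratio of this level to $\alpha$ is unbounded.

The bound that attains (ii) is centred at the empirical risk. Fix $\gamma\in(1,1+2\kappa)$ and set
$$c^2=2t-\gamma L,\qquad m=\lceil t/\sqrt L\,\rceil,\qquad J=\lceil\sqrt L\,\rceil,\qquad b=\log L.\tag{2}$$
In (1), take
$$U_n'=\begin{cases}\hat{\mathcal R}_n+c\,\hat\sigma_n/\sqrt n,&\text{if }\ \max_{-J<j\le0}\tilde{\mathcal R}_j\le\hat{\mathcal R}_n+b\,\hat\sigma_n/\sqrt l,\\ U_n^{\mathrm G}(\alpha/2),&\text{otherwise.}\end{cases}\tag{3}$$
Thus the short radius is used only when the backcasts corroborate the sample.

The lower bound uses a process with a slightly larger risk whose deep digits are occasionally overwritten. The decision to overwrite depends on the last $W$ innovations, and the leading $K$ digits are retained. The mixing rate $\rho$ is preserved if $K\ge\kappa W$. For the window used in the proof, the retained digits cost a factor $t^{-\kappa(1-\kappa)}$ in likelihood, and triggering the overwrite costs $t^{-\kappa^2}$. The product is $t^{-\kappa}$. The upper bound shows that no process in the class achieves a better exponent.

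**Corollary 1.** *Let $P$ be a contractive autoregression with $\sigma_P>0$. Among bounds that are $(\alpha,\rho)$-valid for every $\rho<1$, the infimum of $c(U,P)^2$ is $2t-(1+o(1))\log t$ as $\alpha\to0$.*

### 2.4 Comparison With Other Results

**Sharpness.** At $P_a$, the squared constant is $2t$ for Yuan's bound and $2t-\log t+O(1)$ for the Gaussian bound. Theorem 2 removes a further $(2\kappa+o(1))\log t$ and shows that nothing more can be removed at this order. For $\kappa>1/2$, this second gain exceeds the entire gain from Bernstein's constant to the Gaussian one.

**Superefficiency.** Hodges' estimator gains at one law and pays at nearby laws (van der Vaart, 1998, Chapter 8). Definition 1 requires coverage along every sequence of laws in the class, so it excludes this device. Indeed, in the setting of Proposition 1, even a bound designed for the single law $P$ cannot beat $z_\alpha$ there.

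## 3 Application: Expected Loss of a Forecasting Rule

The results apply to the four simulation designs of Yuan (2025, Section 3.2), after rescaling the loss to $[0,1]$.

- Design (a) is $P_{1/2}$ with a clipped squared error. The Gaussian constant is suboptimal for every $\alpha<1/2$. For $\rho\in(1/2,1)$, the optimal second-order coefficient is $1+2\log_2(1/\rho)$, which takes every value in $(1,3)$.
- Design (c) is a $0.8$-contractive threshold autoregression with Gaussian innovations, and it is strongly mixing. For $\rho>0.8$ and $\alpha<1/2$, the optimal constant is $z_\alpha$.
- Designs (b) and (d) are Bernoulli autoregressions with coefficients $0.8$ and $0.9$. Theorem 2(i) and Corollary 1 apply. We do not know whether $z_\alpha$ can be beaten there.

## 4 Conclusions

Passing from strong mixing to $\tau$-mixing changes the optimal constant of a risk bound. At Andrews' process the Gaussian constant is not optimal. To second order in $\alpha$, the possible gain is governed by the ratio of the assumed mixing exponent to the contraction exponent.

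Our guarantees are asymptotic in $n$, and Theorem 2 lets $\alpha\to0$ after $n\to\infty$. The constructions are tuned to $a$ and read on the order of $n$ digits of one observation. They locate a mathematical limit and are not intended for rounded data. The exact value of $c_*(P_a,\alpha,\rho)$ at a fixed $\alpha$ remains open.

## A Proof of Main Results and Technical Lemmas

### A.1 Technical Lemmas

In Lemmas A.1–A.3, $(Q_n)$ is an arbitrary sequence in a fixed class $\mathcal P(\rho,C,s)$, and $\mathcal R,\sigma$ refer to $Q_n$. Implied constants are uniform over the class.

Suppose that $F$ is bounded and $\mathcal F_j$-measurable, and that $H$ is a Lipschitz function of $k$ observations with indices at least $j+r$. The definition of $\tau_\infty$ gives
$$|\mathrm{Cov}(F,H)|\le\|F\|_\infty\,\mathrm{Lip}(H)\,k\,C\rho^r.\tag{A.1}$$

**Lemma A.1.** *Under $Q_n$, $\hat\sigma_n/\sigma\to1$ in probability. Moreover, $\sum_{k=1}^l(\ell_k-\mathcal R)/(\sigma\sqrt l)\Rightarrow\mathcal N(0,1)$ whenever $l=l_n\to\infty$.*

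**Lemma A.2.** *(i) We have $\mathrm{Var}(\bar r_n)=O(1/n)$. The bound (1) is $(\alpha,\rho)$-valid provided that, for all $C,s$ and all $(Q_n)$,*
$$\limsup_nQ_n(\bar r_n=0,\ U_n'<\mathcal R)\le\alpha.$$
*(ii) With $P_a$-probability tending to one, $f_n(T^kZ_0)=\ell_{-k}$ for all $0\le k\le n$.*

For fixed $m$ and integers $i\le j$, define $\Delta_j\in[0,\infty]$ by $a^{l\Delta_j}=\max_{k\in B_j}r_k$, and put
$$\xi_j=\frac1{\sigma\sqrt l}\sum_{k\in B_j}(\mathcal R-\ell_k),\qquad \xi_{i|j}=\frac1{\sigma\sqrt l}\sum_{k\in B_i}\big(\mathcal R-f_n(T^{jl-k}Z_{jl})\big).$$
Thus $\xi_{i|j}$ is the backcast of $\xi_i$ from the end of block $j$. The vectors $\Xi_j=(\xi_j,\Delta_j,(\xi_{j-u|j})_{u\ge0})$ take values in $\mathbb R\times[0,\infty]\times[-\infty,\infty]^{\mathbb N}$. By Lemma A.1, the laws of $(\Xi_j)_{j\in\mathbb Z}$ under $Q_n$ are tight.

**Lemma A.3.** *Every subsequential limit law $\mathbb P$ of $(\Xi_j)$ is stationary and has the following properties, where $\mathcal G_j=\sigma(\Xi_i:i\le j)$.*

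*(i) $\xi_j$ is standard normal and independent of $\mathcal G_{j-1}$.*

*(ii) Let $d\ge1$ be an integer. Almost surely on $\{\Delta_j>d\}$, we have $\xi_{j|j}\le\xi_j$, and $\xi_{i|j}=\xi_{i|j-1}$ for $j-d<i<j$.*

*(iii) Let $d,\Gamma\ge1$ be integers with $\rho^\Gamma<a^d$. Then $(\xi_i)_{i\le j-1-\Gamma}$ is independent of the family*
$$\big(\xi_i,\ \min\{\Delta_i,d\},\ \xi_{i-u|i}\big)_{i\ge j,\ 0\le u<d}.$$

In Lemmas A.4 and A.5, $P$ is an $a$-contractive autoregression with innovation law $\mu$, risk $\mathcal R$ and long-run variance $\sigma^2>0$. Let $\Pi$ be the transition operator of the chain $\mathbf Z_k=(Z_{k-p},\dots,Z_k)$. The next lemma uses the martingale approximation of Gordin and Lifšic (1978). As in Greenwood and Wefelmeyer (1995), it supplies the direction in which the transitions are perturbed.

**Lemma A.4.** *There is a Lipschitz $G$ with $G-\Pi G=\ell-\mathcal R$ and $E_PG(\mathbf Z_0)^2<\infty$. The martingale differences $D_k=G(\mathbf Z_k)-\Pi G(\mathbf Z_{k-1})$ have variance $\sigma^2$, and the partial sums of $\ell_k-\mathcal R-D_k$ are bounded in $L^2(P)$.*

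*For every $\delta>0$, there are $q\ge1$ and a bounded measurable $\psi$ on $\mathbb R^{q+1}$ with $\int\psi(y,\cdot)\,\mu(dy)\equiv0$ such that $\psi_k=\psi(\varepsilon_k,\dots,\varepsilon_{k-q})$ satisfies*
$$E_P\psi_0^2=1,\qquad\|\psi_0-D_0/\sigma\|_2\le\delta,\qquad E_P[\psi_0D_0]\ge\sigma(1-\delta^2/2).$$

We now construct the alternatives for the lower bounds. Fix $\rho\in(a,1)$, $h>0$ and such a $\psi$. Put $\pi_n=h\|\psi\|_\infty/\sqrt n$, and let $\lambda_n=O(1/n)$. Take i.i.d. inputs $(\beta_k,\vartheta_k,\omega_k,V_k)$ with independent components:

- $\beta_k$ and $\omega_k$ are Bernoulli with parameters $\pi_n$ and $\lambda_n$;
- $\vartheta_k$ is uniform on $(0,1)$;
- $V_k$ has the marginal law of $P$.

If $\beta_k=0$, let $\varepsilon_k$ be the $\vartheta_k$-quantile of $\mu$. If $\beta_k=1$, let it be the $\vartheta_k$-quantile of
$$\big(1+\psi(y,\varepsilon_{k-1},\dots,\varepsilon_{k-q})/\|\psi\|_\infty\big)\,\mu(dy).$$
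This is a splitting in the manner of Nummelin (1978). Runs of $q$ zeros of $\beta$ occur arbitrarily far in the past, so the rule defines a stationary sequence. Its conditional density with respect to $\mu$, given the past inputs, is $1+h\psi_k/\sqrt n$.

Let $K,W$ be integers depending on $n$, with $0\le\kappa W\le K\le W\le n$. Let $I_k$ be a $\{0,1\}$-valued function of $\varepsilon_{k-W+1},\dots,\varepsilon_{k-K}$, the same function for all $k$. We call $k$ a *restart* if $\omega_kI_k=1$. With $F_k(x)=g(x)+\varepsilon_k$, define
$$X_k=\begin{cases}V_k,&k\text{ is a restart},\\ F_{k-K}(X_{k-1}),&\text{otherwise},\end{cases}\qquad Z_k=F_k\circ\dots\circ F_{k-K+1}(X_k).$$
For $K=0$ this means $Z_k=X_k$. The recursion for $X$ is contractive, so backward iteration gives a stationary solution. Let $Q_n$ be the law of this construction, and put
$$N=\sum_{W<k\le n}I_k,\qquad \Lambda_i=\prod_{k=i+q+1}^n\Big(1+\frac{h\psi_k}{\sqrt n}\Big).$$

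**Lemma A.5.** *(i) There is a $C$ depending only on $g$, $a$ and $\mu$ such that $Q_n\in\mathcal P(\rho,C,\sigma/2)$ for large $n$. Moreover, $\sqrt n(\mathcal R_{Q_n}-\mathcal R)\to hE_P[\psi_0D_0]$.*

*(ii) Every event $\mathbf B$ determined by the sample satisfies*
$$Q_n(\mathbf B)\ge(1-\pi_n)^q\,Q_n(I_0=1)\sum_{i\le-p}\lambda_n(1-\lambda_n)^{W-i}\,E_P\big[1_{\mathbf B}(1-\lambda_n)^N\Lambda_{i-K}\big].$$

*(iii) If $i/n\to-u\le0$, then under $P$*
$$\log\Lambda_i=\frac h{\sqrt n}\sum_{k=i+1}^n\psi_k-\frac{h^2(1+u)}2+o_P(1).$$
*For any events with $\liminf P(\mathbf B_n)\ge x$, we have $\liminf E_P[1_{\mathbf B_n}\Lambda_i]\ge\Phi\big(\Phi^{-1}(x)-h\sqrt{1+u}\big)$.*

**Proof of Lemma A.1.** By (A.1), $\mathrm{Cov}(\ell_0,\ell_k)=O(\rho^{|k|})$. Hence a sum of any $k$ distinct losses has variance $O(k)$, and a sum of $k$ consecutive losses has variance $k\sigma^2+O(1)$.

Split $\{1,\dots,l\}$ into blocks of length $\lfloor l^{1/3}\rfloor$ separated by gaps of length $\lceil\log^2l\rceil$. The gaps and the remainder contribute variance $o(l)$. By (A.1), the characteristic function of the normalized sum over the blocks differs from the product of the individual characteristic functions by $O(l^2\rho^{\log^2l})\to0$. Each normalized block sum is $O(l^{-1/6})$, and their variances add up to $1+o(1)$. Lindeberg's theorem gives the normal limit.

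Now let $l_0=\lfloor n^{1/3}\rfloor$ and $Y_j^\circ=Y_j-l_0\mathcal R$. Then $E(Y_j^\circ)^2=l_0\sigma^2+O(1)$ and $E(Y_j^\circ)^4=O(l_0^3)$. By (A.1), the squares of non-adjacent block sums have covariance $O(l_0^4\rho^{l_0})$. Therefore $n^{-1}\sum_j(Y_j^\circ)^2$ has mean $\sigma^2+o(1)$ and variance $O(l_0^2/n)+o(1)$. Centring at $\bar Y$ changes it by $O_P(l_0/n)$. Since $\sigma\ge s$, the first claim follows. ∎

**Proof of Lemma A.2.** (i) The residual $r_k$ is a bounded Lipschitz function of $(Z_{k-1},Z_k)$, so (A.1) gives the variance bound. The mean of $\bar r_n$ is either at least $n^{-1/4}/2$ or less than that. By Chebyshev's inequality, one of the events $\{\bar r_n=0\}$ and $\{\bar r_n>n^{-1/4}\}$ therefore has probability $O(n^{-1/2})$.

The middle branch of (1) never errs. The error probability is thus at most $O(n^{-1/2})$ plus the larger of the error probabilities of the two other branches. Lemma A.1 handles the Gaussian branch.

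(ii) Under $P_a$, $T^kZ_0\equiv Z_{-k}$ modulo $1$, and $Z_0=(1-a)\sum_{k\ge0}a^k\eta_{-k}$. For $Z_0$ to lie within $e^{-\sqrt n}$ of $\{0,1\}$, a number of leading digits of order $\sqrt n$ must coincide. By a union bound, with probability tending to one none of $Z_{-n-p},\dots,Z_0$ lies that close to $\{0,1\}$.

On this event, fix $k$ and let $y=(Z_{-k-p},\dots,Z_{-k})$. If $\sum_u\|x_u-y_u\|>e^{-\sqrt n}$, the expression maximized in $f_n(T^kZ_0)$ is negative. Otherwise $\|x_u-y_u\|=|x_u-y_u|$ for all $u$, and the expression is at most $\ell(y)$ once $e^{\sqrt n}\ge\mathrm{Lip}(\ell)$. The choice $x=y$ attains $\ell(y)$. ∎

**Proof of Lemma A.3.** Stationarity passes to weak limits.

**Step 1** (Proof of (i)). Normality follows from Lemma A.1. Deleting the first $\lceil\log^2n\rceil$ summands changes $\xi_j$ by $o(1)$. After the deletion, (A.1) shows that a bounded Lipschitz function of $\xi_j$ is asymptotically uncorrelated with any uniformly bounded $\mathcal F_{(j-1)l}$-measurable variables. These include bounded continuous functions of finitely many $\Xi_i$ with $i<j$.

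**Step 2** (Proof of (ii)). Fix $\delta>0$ and work at finite $n$ on $\{\Delta_j>d+\delta\}$. Let $(j-d)l<k\le k'\le jl$ with $k'\ge(j-1)l$. Telescoping gives
$$\|T^{jl-k}Z_{jl}-T^{k'-k}Z_{k'}\|\le\sum_{u=k'+1}^{jl}a^{-(u-1-k)}r_u\le l\,a^{\delta l}.\tag{A.2}$$
The right side remains exponentially small after multiplication by $e^{\sqrt n}$. Taking $k'=(j-1)l$ yields $|\xi_{i|j}-\xi_{i|j-1}|=o(1)$ for $j-d<i<j$.

Next suppose that $k-p$ and $k$ both belong to $B_j$. In the definition of $f_n$, choose for $x$ the projection of $(Z_{k-p},\dots,Z_k)$ onto the cube. Apply (A.2) at each of the indices $k-p,\dots,k$, with $k'$ equal to that index. This gives
$$f_n(T^{jl-k}Z_{jl})\ge\ell_k-O\big(e^{\sqrt n}l\,a^{\delta l}\big).$$
The other $p$ indices of $B_j$ contribute $O(l^{-1/2})$ to $\xi_{j|j}-\xi_j$. Hence $\xi_{j|j}\le\xi_j+o(1)$.

All these error bounds are deterministic. Consider the open set on which $\Delta_j>d+\delta$ and one of the asserted relations, after applying $\arctan$ to both sides, fails by more than $\delta$. It has probability zero for large $n$, and therefore has $\mathbb P$-probability zero. Let $\delta\downarrow0$.

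**Step 3** (Proof of (iii)). Let $H$ be a bounded Lipschitz function of the arctangents of finitely many members of the second family. It depends on $O(n)$ observations, with indices at least $(j-1)l+1-p$.

The backcasts involve at most $dl$ iterates of $T$. Also,
$$\min\{\Delta_i,d\}=l^{-1}\log_a\max\Big\{a^{dl},\ \max_{k\in B_i}r_k\Big\}.$$
As a function of the observations, $H$ therefore has Lipschitz constant at most $e^{o(n)}a^{-dl}$. The first family is $\mathcal F_{(j-1-\Gamma)l}$-measurable. By (A.1), the covariance of $H$ with a bounded continuous function of it is at most $e^{o(n)}(\rho^\Gamma/a^d)^l\to0$. ∎

**Proof of Lemma A.4.** Drive two copies of the chain with the same innovations. This shows that $\mathrm{Lip}(\Pi^j\ell)=O(a^j)$. Since $\Pi^j\ell$ has stationary mean $\mathcal R$, the series $G=\sum_{j\ge0}(\Pi^j\ell-\mathcal R)$ converges to a Lipschitz solution of $G-\Pi G=\ell-\mathcal R$. It also converges in $L^2(P)$, because
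$$\|\Pi^j\ell-\mathcal R\|_2^2\le\|\Pi^j\ell-\mathcal R\|_1=O(a^j).$$
The identity $\ell_k-\mathcal R-D_k=\Pi G(\mathbf Z_{k-1})-\Pi G(\mathbf Z_k)$ gives the claim on partial sums, and hence $ED_0^2=\sigma^2$.

Approximate $D_0/\sigma$ in $L^2$ by a bounded function of $\varepsilon_0,\dots,\varepsilon_{-q}$. Subtract its integral over $\varepsilon_0$. This operation is an $L^2$ contraction that fixes $D_0$. Normalizing the result gives $\psi$. The last inequality follows by expanding $\|\psi_0-D_0/\sigma\|_2^2$. ∎

**Proof of Lemma A.5.**

**Step 1** (Mixing rate). Given the sequence $\beta$, each $|\varepsilon_k|$ has mean at most $2\int|y|\,d\mu$. Moreover,
$$|X_k|\le\sum_{i\ge0}a^i\big(|g(0)|+|\varepsilon_{k-K-i}|+|V_{k-i}|\big).$$
Hence $X_k$, and every intermediate value in the composition defining $Z_k$, has conditional absolute mean at most
$$A=\frac{|g(0)|+2\int|y|\,d\mu+E|V_0|}{1-a}.$$

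Construct $Z^*$ by replacing all inputs at times $k\le0$ with independent copies. Let $S$ be the least integer $i\ge0$ with $\beta_{i+1}=\dots=\beta_{i+q}=0$. Then $\varepsilon_k=\varepsilon_k^*$ for $k>S$, and the recursions for $X$ and $X^*$ use the same map at each $k>S+W$.

Condition on $(\beta,\beta^*)$. Fix $j\ge1$ and put $u=j-S$. The conditional mean of $|Z_j-Z_j^*|$ is at most
$$2A\ \text{ if }u\le0,\qquad 2Aa^{\min\{K,u\}}\ \text{ if }0<u\le W,\qquad 2Aa^{K+u-W}\ \text{ if }u>W.$$
Since $K\ge\kappa W$ and $a^\kappa=\rho$, each of these is at most $2A\rho^{j-S}$.

The event $\{S>iq\}$ has probability at most $(q\pi_n)^{i+1}$, so $E\rho^{-S}\le2$ for large $n$. The process $Z^*$ has the law of $Z$ and is independent of $\mathcal F_0$. Therefore $\tau_\infty(r)\le4A\rho^r$.

**Step 2** (Risk and variance). Let $Z^0$ be the stationary solution of $Z_k^0=F_k(Z^0_{k-1})$. Then
$$|Z_k-Z_k^0|\le|X_k-Z^0_{k-K}|\le\sum_{i\ge0}a^i\omega_{k-i}\big(|V_{k-i}|+|Z^0_{k-i-K}|\big),$$
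which has mean $O(1/n)$. Let $Z^P$ be the autoregression driven by the $\vartheta_k$-quantiles of $\mu$. It has law $P$, and $E|Z_k^0-Z_k^P|=O(\pi_n)$.

Thus each autocovariance of the losses under $Q_n$ converges to its value under $P$. Step 1 and (A.1) provide a summable majorant, so $\sigma_{Q_n}\to\sigma$.

Define
$$\Psi(z,y_1,\dots,y_q)=\int G\big(z_1,\dots,z_p,g(z_p)+y\big)\,\psi(y,y_1,\dots,y_q)\,\mu(dy).$$
This function is uniformly Lipschitz in $z$. It is bounded, because $G$ is Lipschitz and $\psi$ is bounded and integrates to zero in $y$. By stationarity and Lemma A.4,
$$E\ell(\mathbf Z_0^0)-\mathcal R=E\big[G(\mathbf Z_0^0)-\Pi G(\mathbf Z_{-1}^0)\big]=\frac h{\sqrt n}\,E\,\Psi(\mathbf Z^0_{-1},\varepsilon_{-1},\dots,\varepsilon_{-q}).$$
By the coupling with $Z^P$, the last expectation tends to $E_P[G(\mathbf Z_0)\psi_0]=E_P[D_0\psi_0]$. This proves (i).

**Step 3** (Proof of (ii)). For $i\le-p$, consider the event on which

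- $\omega_i=I_i=1$;
- $\omega_k=0$ for $i<k\le W$;
- $\omega_kI_k=0$ for $W<k\le n$.

On this event, $i$ is the last restart up to time $n$, so these events are disjoint. The sample is then the autoregression started from $V_i$ at time $i-K$ and driven by $\varepsilon_{i-K+1},\dots,\varepsilon_n$.

Integrating out $\omega$ gives the factor $\lambda_n(1-\lambda_n)^{W-i+N}$. The count $N$ is a function of the driving innovations, whereas $I_i$ depends only on earlier ones. Given the earlier innovations and $V_i$, the driving innovations have density at least $(1-\pi_n)^q\Lambda_{i-K}$ with respect to the product of copies of $\mu$. Under that product law, an autoregression started from $V_i$ has law $P$. Summing over $i$ proves (ii).

**Step 4** (Proof of (iii)). Under $P$, the $\psi_k$ are bounded, stationary, $q$-dependent martingale differences with variance one. Taylor's formula and the law of large numbers give the expansion. The central limit theorem gives $\log\Lambda_i\Rightarrow\mathcal N(-v/2,v)$, where $v=h^2(1+u)$.

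Let $\mathcal N$ be standard normal and let $\chi\in[0,1]$ satisfy $E\chi\ge x$. The Neyman–Pearson lemma gives
$$E\big[\chi\,e^{\sqrt v\,\mathcal N-v/2}\big]\ge\Phi\big(\Phi^{-1}(x)-\sqrt v\big).\tag{A.3}$$
Apply this to subsequential limits of $(1_{\mathbf B_n},\log\Lambda_i)$ and use Fatou's lemma. ∎

### A.2 Proof of Results in Section 2

**Proof of Proposition 1.** The Gaussian bound gives $c_*\le z_\alpha$. We prove the reverse inequality.

**Step 1** (Reduction to a test). Let $U$ be valid, and let $c(U,P)<c<h$. Put $\mathbf B_n=\{U_n\le\mathcal R+c\sigma/\sqrt n\}$. Choose $\delta$ so small that $h(1-\delta^2/2)>c$. By Lemma A.5(i), $\mathbf B_n\subset\{U_n<\mathcal R_{Q_n}\}$ for large $n$. Hence
$$\liminf_nP(\mathbf B_n)\ge\tfrac12,\qquad\limsup_nQ_n(\mathbf B_n)\le\alpha.\tag{A.4}$$
This step does not use strong mixing, and it applies to every admissible choice of $K,W,I_k,\lambda_n$.

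**Step 2** (Integrating out the past). Fix $u>0$. Put $i=-\lceil un\rceil$ and $v=h^2(1+u)$. Let $N_n^-$ and $N_n^+$ be the sums of $(\ell_k-\mathcal R)/(\sigma\sqrt n)$ over $i<k\le-n^{1/4}$ and over $1\le k\le n$, respectively.

Consider a subsequential limit $(\chi,N^-,N^+,Y)$ of $(1_{\mathbf B_n},N_n^-,N_n^+,\log\Lambda_i)$ under $P$. By strong mixing, $N^-\sim\mathcal N(0,u)$ is independent of $(\chi,N^+)$. Both $Y$ and $Y'=h(N^-+N^+)-v/2$ have law $\mathcal N(-v/2,v)$.

Lemmas A.4 and A.5(iii), together with the orthogonality of martingale differences, give $\|Y-Y'\|_2\le\delta\sqrt v$. By the Cauchy–Schwarz inequality, $E|e^Y-e^{Y'}|\le2\delta\sqrt v\,e^{v/2}$. By independence and (A.3),
$$E[\chi e^{Y'}]=E\big[\chi e^{hN^+-h^2/2}\big]\ge\bar\Phi(h).$$
Therefore $\liminf_nE_P[1_{\mathbf B_n}\Lambda_i]\ge\bar\Phi(h)-2\delta\sqrt v\,e^{v/2}$.

**Step 3** (Conclusion). Take $K=W=0$, $I_k\equiv1$ and $\lambda_n=\lambda/n$ with $\lambda>0$. Then (A.4), Lemma A.5(ii) and Fatou's lemma yield
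$$\alpha\ge\int_0^\infty\lambda e^{-\lambda(1+u)}\big(\bar\Phi(h)-2\delta\sqrt v\,e^{v/2}\big)_+\,du .$$
Let $\delta\downarrow0$ and then $\lambda\downarrow0$. We obtain $\bar\Phi(h)\le\alpha$ for every $h>c(U,P)$. ∎

**Proof of Theorem 1.** Write $m=2M-1$.

**Step 1** (Passage to the limit). By Lemma A.2(i), it suffices to bound $Q_n(\bar r_n=0,\,U_n'<\mathcal R)$ along subsequences on which $(\Xi_j)$ converges in law. By Lemma A.1 and the portmanteau theorem, its limit superior is at most the $\mathbb P$-probability of the closed set
$$\mathbf F=\{\Delta_1=\dots=\Delta_m=\infty\}\cap\Big\{\xi_{0|0}+\sum_{j=1}^m\xi_j\ge z\sqrt{2M}\Big\}.$$
Define
$$\mathbf A=\{\Delta_0\le1,\ \Delta_j>1\text{ for }1\le j\le m\},\qquad \mathbf B=\{\Delta_j\le1\text{ for some }0\le j<M\},$$
and $\mathbf E=\{\sum_{j=0}^m\xi_j\ge z\sqrt{2M}\}$. Lemma A.3(ii) gives $\mathbf F\subset\mathbf A\cup(\mathbf E\setminus\mathbf B)$ almost surely.

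**Step 2** (The cost of a false backcast). The shifts of $\mathbf A$ by $0,\dots,M-1$ are disjoint subsets of $\mathbf B$. By stationarity, $\mathbb P(\mathbf A)\le\mathbb P(\mathbf B)/M$.

Let $S=M^{-1/2}\sum_{j=0}^{M-1}\xi_j$. By Lemma A.3(i), $S$ is standard normal, $\mathbb P(\mathbf E)=\bar\Phi(z)$, and $\mathbb P(\mathbf E\mid\mathcal G_{M-1})=\bar\Phi(\sqrt2z-S)$. Since $\mathbf B\in\mathcal G_{M-1}$,
$$\mathbb P(\mathbf F)\le\bar\Phi(z)+\mathbb E\Big[1_{\mathbf B}\Big(\frac1M-\bar\Phi(\sqrt2z-S)\Big)\Big]\le\bar\Phi(z)+\frac1M\,\Phi\big(\sqrt2z-z_{1/M}\big).$$
As $m\to\infty$, the last term is $o(1/m)$, whereas
$$\bar\Phi(z)=\alpha-\frac{z_\alpha\Phi'(z_\alpha)}{4m}+o(1/m).$$
Hence $\mathbb P(\mathbf F)<\alpha$ for all large $m$, with a threshold that depends only on $\alpha$. This proves (i).

**Step 3** (Proof of (ii)). Under $P_a$ we have $\bar r_n=0$. By Lemma A.2(ii), with probability tending to one the centre of $U_n'$ is the mean of $(m+1)l$ consecutive losses, up to $O(1/n)$. Lemma A.1 gives the limit law. Finally, $z\sqrt v<z_\alpha$ because $(1+\frac1{4m})^2<1+\frac1m$. ∎

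**Proof of Theorem 2(i).** Fix $\gamma>1+2\kappa$ and put $h^2=2t-\gamma L$. Suppose that a valid $U$ has $c(U,P)<h$. We derive a contradiction once $t$ exceeds a number depending only on $\gamma$ and $\kappa$. Limits in $n$ are taken first, and $o(1)$ refers to $t\to\infty$.

**Step 1** (The restart rule). Choose $\mathbf B_n$ and $\psi$ as in Step 1 of the proof of Proposition 1, so that (A.4) holds. Set
$$w=\frac{(1-\kappa)L}{t},\qquad W=\lceil wn\rceil,\qquad K=\lceil\kappa W\rceil,\qquad\lambda_n=\frac1W,$$
$$I_k=1\Big\{\sum_{i=k-W+q+1}^{k-K}\psi_i\ge\sqrt{2L\,(W-K)}\Big\}.$$
Under $P$, this sum divided by $\sqrt{W-K}$ is asymptotically standard normal. Hence $P(I_0=1)\le1/t$ for large $n$.

Under $Q_n$, the density of the innovations in the window is within factors $(1\pm\pi_n)^q$ of $\prod_i(1+h\psi_i/\sqrt n)$. Expand its logarithm as in Lemma A.5(iii). By Le Cam's third lemma, the limiting mean shifts to
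$$h\sqrt{(1-\kappa)w}=(1-\kappa+o(1))\sqrt{2L}.$$
Consequently,
$$\lim_nQ_n(I_0=1)=\bar\Phi\big((\kappa+o(1))\sqrt{2L}\big)=t^{-\kappa^2+o(1)}.\tag{A.5}$$

**Step 2** (Avoiding restarts in the sample). Split $(W,n]$ into consecutive intervals of length $W$, the last possibly shorter. Under $P$, their contributions to $N/W$ lie in $[0,1]$ and have total mean at most $1/(wt)\le1$. The odd-numbered contributions are independent, and so are the even-numbered ones.

Put $y=L/\sqrt{\log L}$. Chernoff's bound gives
$$P(N>2yW)\le2(e/y)^y\le1/t .$$
On $\{N\le2yW\}$, we have $(1-\lambda_n)^N\ge e^{-4y}=t^{-o(1)}$.

Let $i=-\lceil un\rceil$ with $0<u<1/t$. Apply Lemma A.5(iii), with $i-K$ in place of $i$, to $\mathbf B_n\cap\{N\le2yW\}$. This gives
$$\begin{aligned}\liminf_nE_P\big[1_{\mathbf B_n}(1-\lambda_n)^N\Lambda_{i-K}\big]&\ge e^{-4y}\,\bar\Phi\Big(h\sqrt{1+\kappa w+1/t}+O(1/t)\Big)\\&=\alpha\,t^{(\gamma-1)/2-\kappa(1-\kappa)+o(1)}.\end{aligned}\tag{A.6}$$
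For the equality, note that half the square of the argument is $t-\gamma L/2+\kappa(1-\kappa)L+O(1)$, and that $\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$.

**Step 3** (Conclusion). The weights $\lambda_n(1-\lambda_n)^{W-i}$ of these indices have limiting total
$$\frac1w\int_0^{1/t}e^{-1-u/w}\,du\ge\frac{e^{-2}}{wt}=t^{-o(1)}.$$
Insert (A.5) and (A.6) into Lemma A.5(ii), and use Fatou's lemma and (A.4). We obtain
$$\alpha\ge\alpha\,t^{(\gamma-1)/2-\kappa+o(1)}.$$
This is false for large $t$, because $\gamma>1+2\kappa$. ∎

**Proof of Theorem 2(ii).** By (i), only the upper bound remains. Fix $\gamma\in(1,1+2\kappa)$ and use (1)–(3). Put $\theta=c/\sqrt m$ and $M=\lfloor m/2\rfloor$. As $t\to\infty$,
$$\theta^2\sim2\sqrt L,\qquad J\theta^2\sim2L,\qquad b=o(\theta),\qquad Jb\theta=o(L),\qquad J/M=t^{-1+o(1)}.\tag{A.7}$$
We take $t$ so large that $b\le\theta/2$ and $J\le M$.

The second branch of (3) has asymptotic error at most $\alpha/2$. By Lemma A.2(i), validity follows if the same holds for the first branch on $\{\bar r_n=0\}$. Let $\mathbb P$ be any limit law from Lemma A.3.

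**Step 1** (Tilting). Put $e_i=\exp(\theta\xi_i-\theta^2/2)$. For a finite set $\mathcal I$ of integers, let $\mathbb P_{\mathcal I}$ have density $\prod_{i\in\mathcal I}e_i$ with respect to $\mathbb P$. By Lemma A.3(i), this is a probability measure, and indices $i>j$ can be removed from $\mathcal I$ without changing it on $\mathcal G_j$. Write $\mathbb P^+=\mathbb P_{[1,M]}$.

For integers $j\le0$ and $d\ge0$, define
$$\mathbf C_{j,d}=\{\xi_{i|j}\ge\theta-b\text{ for }j-d<i\le j\}\cap\{\xi_i\ge\theta-b\text{ for }j<i\le0\},$$
$$\mathbf N_d=\{\Delta_i>d+1\text{ for }1\le i\le M\},\qquad \mathbf A_{j,d}=\mathbf C_{j,d}\cap\{\Delta_j\le d+1\}\cap\mathbf N_d .$$

Let $S_m=\sum_{i=1}^m\xi_i$. An error in the first branch forces $S_m\ge m\theta-o_P(1)$, and also $\xi_{i|0}\ge\theta-b-o_P(1)$ for $-J<i\le0$. The condition $\bar r_n=0$ forces $\Delta_1=\dots=\Delta_m=\infty$. By the portmanteau theorem, the limiting error is at most
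$$\mathbb P\big(\{S_m\ge m\theta\}\cap\mathbf C_{0,J}\cap\mathbf N_J\big)=e^{-c^2/2}\,\mathbb E_{[1,m]}\Big[1_{\mathbf C_{0,J}\cap\mathbf N_J}\,1_{\{S_m\ge m\theta\}}\,e^{-\theta(S_m-m\theta)}\Big].$$
Under $\mathbb P_{[1,m]}$ and given $\mathcal G_M$, the sum $S_m$ is normal with variance at least $m/2$. Its conditional density is therefore at most $m^{-1/2}$. Since $\theta\sqrt m=c$, the limiting error is at most
$$c^{-1}e^{-c^2/2}\,\mathbb P^+(\mathbf C_{0,J}\cap\mathbf N_J).\tag{A.8}$$

**Step 2** (Tracing a backcast to its origin). Let $d\ge1$. Lemma A.3(ii) gives $\mathbf C_{j,d}\cap\{\Delta_j>d\}\subset\mathbf C_{j-1,d-1}$ almost surely. The definitions give $\mathbf C_{j,d}\cap\{\Delta_j\le d\}\cap\mathbf N_d\subset\mathbf A_{j,d-1}$ and $\mathbf N_d\subset\mathbf N_{d-1}$. Iterating, we obtain for every $d\ge0$
$$\mathbf C_{j,d}\cap\mathbf N_d\subset\mathbf C_{j-d,0}\cup\bigcup_{k=0}^{d-1}\mathbf A_{j-k,\,d-1-k}\quad\text{a.s.}\tag{A.9}$$

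In Steps 3–5, fix $j\le0$ and $d\ge0$ with $d-j<J$. The pairs $(j-k,d-1-k)$ in (A.9) satisfy the same restriction. Put
$$\mathbf E=\{\Delta_j\le d+1\}\cap\mathbf N_d,\qquad\Gamma_d=\lfloor(d+2)/\kappa\rfloor+1,\qquad j_0=j-1-\Gamma_d .$$

**Step 3** (Use of stationarity). Consider the shifts of $\mathbf E$ by the multiples $u$ of $J$ in $[0,M]$. They are disjoint. Indeed, let $u'<u$ be two such multiples. The shift by $u$ requires $\Delta_{j+u}\le d+1$. The shift by $u'$ forbids this, because $1\le j+u-u'\le M$.

There are at least $M/J$ shifts, so one of them has $\mathbb P_{(j_0,2M]}$-probability at most $J/M$. It belongs to $\mathcal G_{M+u}$. Remove the later tilts and shift back. For this $u$, we find
$$\tilde{\mathbb P}(\mathbf E)\le J/M,\qquad\text{where }\ \tilde{\mathbb P}=\mathbb P_{(j_0-u,\,M]}.\tag{A.10}$$

**Step 4** (Use of the mixing rate). Let $\mathbb P'=\mathbb P_{(j_0-u,\,j_0]\cup[1,M]}$. Since $\rho^{\Gamma_d}<a^{d+2}$, Lemma A.3(iii) applies with $d+2$ in place of $d$. It shows that $(1_{\mathbf A_{j,d}},\xi_1,\dots,\xi_M)$ is independent of $(\xi_i)_{i\le j_0}$. Hence $\mathbb P'(\mathbf A_{j,d})=\mathbb P^+(\mathbf A_{j,d})$.

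The same equality holds for each $\mathbf A_{j-k,d-1-k}$ in (A.9). This is because $\Gamma_d-\Gamma_{d-1-k}\ge k$, which implies $j_0\le j-k-1-\Gamma_{d-1-k}$. Applying (A.9) under $\mathbb P'$ therefore gives
$$\mathbb P^+(\mathbf A_{j,d})\le\mathbb P'(\mathbf C_{j-d,0}\cap\mathbf E)+\sum_{k=0}^{d-1}\mathbb P^+(\mathbf A_{j-k,\,d-1-k}).\tag{A.11}$$

**Step 5** (Hölder's inequality). The density of $\mathbb P'$ with respect to $\tilde{\mathbb P}$ is $\prod_{j_0<i\le0}e_i^{-1}$. On $\mathbf C_{j-d,0}$, each factor with $j-d<i\le0$ is at most $e^{-\theta^2/2+b\theta}\le1$. There are at least $d$ such factors. The number of remaining factors is $\nu=\Gamma_d+1-d$, and $\kappa\nu\le(1-\kappa)d+4$.

Under $\tilde{\mathbb P}$, the variables $\xi_i$ in these factors are independent $\mathcal N(\theta,1)$. Hölder's inequality with exponents $1/\kappa$ and $1/(1-\kappa)$, together with (A.10), gives
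$$\begin{aligned}\tilde{\mathbb E}\Big[1_{\mathbf E}\prod_{j_0<i\le j-d}e_i^{-1}\Big]&\le\Big(\frac JM\Big)^\kappa\exp\Big(\frac{\kappa\nu\theta^2}{2(1-\kappa)}\Big)\\&\le\Big(\frac JM\Big)^\kappa\exp\Big(\frac{d\theta^2}2+\frac{2\theta^2}{1-\kappa}\Big).\end{aligned}$$
The term $d\theta^2/2$ cancels against the first group of factors. By (A.7),
$$\mathbb P'(\mathbf C_{j-d,0}\cap\mathbf E)\le\epsilon:=\Big(\frac JM\Big)^\kappa\exp\Big(Jb\theta+\frac{2\theta^2}{1-\kappa}\Big)=t^{-\kappa+o(1)}.$$

**Step 6** (Validity). Induction on $d$ in (A.11) gives $\mathbb P^+(\mathbf A_{j,d})\le2^d\epsilon$ whenever $d-j<J$. Also,
$$\mathbb P^+(\mathbf C_{-J,0})=\bar\Phi(\theta-b)^J\le t^{-1+o(1)}.$$
Apply (A.9) with $(j,d)=(0,J)$ to obtain
$$\mathbb P^+(\mathbf C_{0,J}\cap\mathbf N_J)\le t^{-1+o(1)}+2^J\epsilon=t^{-\kappa+o(1)}.$$
Hence (A.8) is at most $\alpha\,t^{(\gamma-1)/2-\kappa+o(1)}$. This is at most $\alpha/2$ once $t$ exceeds a number depending only on $\gamma$ and $\kappa$. For such $t$, the bound $U$ is $(\alpha,\rho)$-valid.

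**Step 7** (The constant at $P_a$). Put $d_0=z_{\alpha/2}-c$. For large $t$, it is positive and $O(L/\sqrt t)$. By Lemmas A.1–A.3, under $P_a$,
$$\sqrt n\,(U_n-\mathcal R)/\sigma\Rightarrow c-\mathcal N+d_0\,1_{\mathbf H},\qquad\mathbf H=\Big\{\min_{-J<i\le0}\xi_i<\frac{\mathcal N}{\sqrt m}-b\Big\},$$
where $\mathcal N$ and the $\xi_i$ are independent standard normal variables. The limit law has no atoms.

On $\{|\mathcal N|\le1\}$, the conditional probability of $\mathbf H$ given $\mathcal N$ is at most $\epsilon_0=J\bar\Phi(b-1)$, which tends to zero. Put $x=2\epsilon_0d_0$. The limit variable exceeds $c+x$ only if $\mathcal N<-x$, or if $-x\le\mathcal N<d_0-x$ and $\mathbf H$ occurs. For large $t$, it is therefore at most $c+x$ with probability at least
$$\Phi(x)-\epsilon_0d_0\,\Phi'(0)\ge\tfrac12+\epsilon_0d_0\big(2\Phi'(1)-\Phi'(0)\big)\ge\tfrac12 .$$
Consequently $c(U,P_a)^2\le(c+x)^2=2t-\gamma L+o(L)$. Letting $\gamma\uparrow1+2\kappa$ completes the proof. ∎

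**Proof of Corollary 1.** The Gaussian bound gives the upper bound. For the lower bound, apply Theorem 2(i) at each fixed $\rho\in(a,1)$, and note that $\kappa\to0$ as $\rho\uparrow1$. ∎
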